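\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/} }{\hfill$\Box$\par\medskip}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Gain-Independent Nash Seeking for Price based Demand Response:\\
An Exact Condition for Scalar Aggregate Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the consensus based Nash seeking strategy of Ye and Hu for
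aggregate games with scalar actions on a fixed, undirected and connected graph.
Their main theorem is local, and it needs a diagonally dominant game and
sufficiently slow players. Here the games in which the gains can be chosen
freely are characterized by two inequalities on each player's own cost. An inner
equilibrium is locally exponentially stable for all gains if and only if it is
nondegenerate and the inequalities hold at it. For compact action intervals,
handled by projections, the inequalities hold at all feasible profiles if and
only if the equilibrium set is globally asymptotically stable for all gains and
all linear terms added to the costs. If they hold with a uniform margin, the
convergence is globally exponential. The pseudo-gradient need not be monotone.
In particular, every twice continuously differentiable model with a convex
nondecreasing price, convex curtailment costs and bounded nonnegative loads is
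covered. Games with multiple isolated equilibria are also treated. If the first
inequality is uniformly strict and each cost is strongly convex in the player's
own action on a compact interval, then for gains above an explicit threshold
every trajectory converges to a Nash equilibrium. Small gains can fail in such
games.
\end{abstract}

\section{INTRODUCTION}

When the electricity price depends on the total load, large consumers play an
aggregate game, and each of them needs the total load to evaluate its marginal
cost \cite{Ma}. Ye and Hu \cite{YeHu} let each user follow its gradient while the
total load is estimated by the proportional-integral consensus protocol of
\cite{Freeman}. Their main result \cite[Theorem 2]{YeHu} concerns an equilibrium
at which the Jacobian of the game is strictly diagonally dominant with positive
diagonal. It gives local exponential stability when the users' gains are below
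an unspecified bound. Their non-local results \cite[Theorems 3 and 4]{YeHu} treat
heating, ventilation and air conditioning (HVAC) systems under a linear price of
small slope. These results also need small gains, and with active load limits
they give convergence only to a neighborhood.

A user cannot check a gain bound that depends on the graph and on the other
users' private costs. It is therefore natural to ask when no bound is needed, and
whether convergence is global for nonlinear prices.

\textbf{Related Work:} Global results on distributed Nash seeking in aggregate
games usually assume a monotone pseudo-gradient. They combine it with diminishing
steps \cite{Koshal}, with gain conditions that involve the graph and the game
\cite{Liang,Gadjov,Carnevale}, or with adaptive gains \cite{Bianchi}. The closest
distributed result is that of Shakarami, De Persis and Monshizadeh
\cite{Shakarami}, who need no time-scale separation and allow vector actions.
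Their condition can be checked by each player. In the notation of
Section~\ref{sec:game} it reads $\inf\alpha_i>N\sup|\beta_i|$. Each gain must lie
in a prescribed interval, and both this condition and its relaxation
\cite[Remark 4]{Shakarami} make a weighted pseudo-gradient strongly monotone.

When the aggregate is observed exactly, sign conditions for stability go back to
Hahn \cite{Hahn}. Recently, Ghosh \cite[Theorem 5.2]{Ghosh} proved that continuous
best-response dynamics on compact intervals converge for all adjustment speeds
if $N\ge3$ and the best-response slopes lie in $[-1,1/(N-2)]$. The condition found
below corresponds to slopes in $[-1,1/(N-1)]$, and our storage function is related
in spirit to his Lyapunov function. His dynamics have no estimator or graph, and
neither result contains the other.

Our analysis uses dissipation inequalities between time derivatives. This idea,
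called $\delta$-passivity, is due to Fox and Shamma \cite{Fox} and was extended in
\cite{Arcak}. It was combined with consensus in \cite{Martinez} for strongly
contractive population games.

The contributions, all for scalar actions and fixed undirected graphs, are the
following.
\begin{itemize}
\item A necessary and sufficient condition is found for an inner equilibrium to
be locally exponentially stable for all gains (Theorem~\ref{th:local}). It is
weaker than the assumptions of \cite[Theorem 2]{YeHu}, so the gain bound in that
theorem is superfluous.
\item On compact action intervals, the same inequalities give global convergence
for all gains, without monotonicity. They are necessary if stability is required
for all linear terms in the costs (Theorem~\ref{th:global}). With a uniform margin
the convergence is exponential (Theorem~\ref{th:exp}). The main tool is a storage
function for a single nonlinear player (Lemma~\ref{le:storage}).
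\item If the second inequality is dropped, the first is uniformly strict and the
costs are strongly convex in the own action, there may be many isolated
equilibria. On compact intervals, explicit large gains then make every trajectory
converge to an equilibrium (Theorem~\ref{th:multi}).
\end{itemize}

Section~\ref{sec:pre} collects standard facts, and Section~\ref{sec:model} states
the problem. Section~\ref{sec:main} contains the theorems and their proofs.
Section~\ref{sec:hvac} applies them to HVAC systems, Section~\ref{sec:ex} gives
examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Notations}\label{sec:pre}

The Euclidean norm is $\|\cdot\|$, the vector of ones is $\one$, and $\Pi_Y$ is the
projection onto a closed interval $Y$. We write $a^{\pm}=\max\{\pm a,0\}$. The
relation $a\lesssim b$ means $a\le cb$ for a constant $c$ that does not depend on
the state, and $a\asymp b$ means $a\lesssim b\lesssim a$.

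\subsection{Game Theory}
Player $i\in\{1,\dots,N\}$, $N\ge2$, chooses $l_i$ in a nonempty closed interval
$X_i$, whose endpoints $l_i^{\min},l_i^{\max}$ may be infinite. Its cost is
$C_i(l_i,\bar l)$, where $\bar l=\sum_jl_j$. Let $X=X_1\times\dots\times X_N$. The
marginal cost of player $i$ is $F_i(l_i,\bar l)$, where
$F_i=\partial_1C_i+\partial_2C_i$.

\begin{Definition}
A profile $\bl\in X$ is a \emph{Nash equilibrium} if no player can lower its cost
by changing only its own action. It is \emph{stationary} if
$l_i=\Pi_{X_i}[l_i-F_i(l_i,\bar l)]$ for all $i$, and \emph{inner} if it lies in the
interior of $X$.
\end{Definition}
Nash equilibria are stationary. The converse holds if each cost is convex in the
player's own action when the other actions are fixed.

\subsection{Graph Theory}
For an undirected connected graph, $\mathcal N_i$ is the set of neighbors of $i$
and $L$ is the Laplacian. The kernel of $L$ is spanned by $\one$. The smallest
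positive eigenvalue of $L$ is $\lambda_2$, and its pseudo-inverse is $L^\dagger$.
The Perron--Frobenius theorem \cite[Ch.~8]{Horn} gives the following fact.
\begin{itemize}
\item[(F1)] If $p>0$, $\Delta$ is diagonal, and $pL+\Delta$ is positive semidefinite
and singular, then its kernel is spanned by a vector with positive entries.
\end{itemize}

\subsection{Stability}
A compact set is \emph{globally asymptotically stable} if it is Lyapunov stable
and every solution approaches it. Three standard facts are used.
\begin{itemize}
\item[(F2)] A rest point of a $C^1$ vector field is locally exponentially stable if
and only if the Jacobian there is Hurwitz \cite[Corollary 4.3]{Khalil}.
\item[(F3)] If this Jacobian has an eigenvalue with positive real part, then some
nonconstant solution tends to the rest point as $t\to-\infty$
\cite[Ch.~IX]{Hartman}.
\item[(F4)] Consider a locally Lipschitz vector field on a closed, forward invariant
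set. Let $W$ be locally Lipschitz and $\Psi\ge0$ continuous, with $\dot W\le-\Psi$
almost everywhere along every solution. Then the $\omega$-limit set of a bounded
solution is nonempty, compact, connected and invariant. On it, $W$ is constant and
$\Psi=0$. This is LaSalle's argument \cite[Sec.~4.2]{Khalil} applied to the
integrated inequality.
\end{itemize}

\section{System Model and Problem Formulation}\label{sec:model}

In demand response, $l_i$ is the energy consumption of user $i$, and
\begin{equation}\label{eq:cost}
C_i(l_i,\bar l)=V_i(l_i)+P(\bar l)\,l_i ,
\end{equation}
where $V_i$ is the curtailment cost and $P$ is the price \cite{Ma,YeHu}. The theorems
below hold for general costs $C_i(l_i,\bar l)$.

Each user selects a closed interval $Y_i\supseteq\sum_{j\ne i}X_j$, which contains
the consumption of the others. The choice $Y_i=\mathbb R$ is allowed. Put
\[
Z_i=\{(l,l+s):\ l\in X_i,\ s\in Y_i\}.
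\]
If $Y_i=\sum_{j\neq i}X_j$, then $Z_i$ consists exactly of the pairs $(l_i,\bar l)$
with $\bl\in X$.

\begin{Assumption}\label{as:1}
The communication graph is fixed, undirected and connected, and the users know
$N$. Each $C_i$ is $C^2$ on a neighborhood of $Z_i$.
\end{Assumption}

\begin{Assumption}\label{as:2}
The partial derivatives of $F_i$ are bounded on $Z_i$.
\end{Assumption}

Assumption~\ref{as:2} is automatic when $X_i$ and $Y_i$ are compact. It is not used
in the local result.

\begin{Problem}
The users do not observe $\bar l$ and estimate it by communicating with their
neighbors. Determine the games in which consensus based gradient play finds a Nash
equilibrium for all positive gains. For other games, find gains that work from
every initial state.
\end{Problem}

\section{Energy Consumption Game Design and Analysis}\label{sec:main}

\subsection{Game Analysis}\label{sec:game}
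Define
\[
\alpha_i=\partial_1F_i,\qquad \beta_i=\partial_2F_i .
\]
For \eqref{eq:cost}, $\alpha_i=V_i''+P'$ and $\beta_i=P'+l_iP''$. The Jacobian of the
pseudo-gradient $\bl\mapsto(F_i(l_i,\bar l))_i$ is
\[
B=\diag\{\alpha_i\}+\beta\one^T,\qquad \beta=(\beta_1,\dots,\beta_N)^T.
\]
In particular, $\alpha_i+\beta_i$ is the second derivative of the cost of player $i$
in its own action. An inner stationary profile is \emph{nondegenerate} if
$\det B\ne0$ there.

The central condition of this paper is
\begin{equation}\tag{S}\label{S}
\alpha_i\ge0,\qquad \alpha_i+N\beta_i\ge0\qquad\text{for all }i.
\end{equation}
It puts no upper bound on $\beta_i$. Where $\alpha_i+\beta_i>0$, it says that the slope
$-\beta_i/(\alpha_i+\beta_i)$ of an inner best response lies in $[-1,1/(N-1)]$.

For a given graph and a given $p>0$, we also use a weaker condition with constants
$\rho_i\ge0$:
\begin{equation}\tag{G}\label{G}
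\alpha_i\ge0,\quad \rho_i\alpha_i+\beta_i\ge0\ \ \text{for all }i,\qquad
M:=I+pL-N\diag\{\rho_i\}\succeq0 .
\end{equation}
Condition \eqref{S} implies \eqref{G} with $\rho_i=1/N$, for every graph and every $p$.
Since $\one^TM\one=N(1-\sum_i\rho_i)$, condition \eqref{G} gives
\begin{equation}\label{eq:convex}
\textstyle\sum_i\rho_i\le1,\qquad \alpha_i+\beta_i\ge(1-\rho_i)\alpha_i\ge0 .
\end{equation}
Hence, if \eqref{G} holds on every $Z_i$, the stationary profiles are exactly the
Nash equilibria.

\subsection{The Nash Seeking Strategy}
User $i$ keeps an estimate $D_i$ of $\bar l$ and runs
\begin{subequations}\label{eq:alg}
\begin{align}
\dot D_i&=-D_i-p\sum_{j\in\mathcal N_i}(D_i-D_j)
          -\sum_{j\in\mathcal N_i}(\kappa_i-\kappa_j)+Nl_i,\label{eq:algD}\\
\dot\kappa_i&=q\sum_{j\in\mathcal N_i}(D_i-D_j),\label{eq:algk}\\
\dot l_i&=f_i(l_i,D_i):=k_i\Big(\Pi_{X_i}\big[l_i-
   F_i\big(l_i,\,l_i+\Pi_{Y_i}[D_i-l_i]\big)\big]-l_i\Big),\label{eq:algl}
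\end{align}
\end{subequations}
with $l_i(0)\in X_i$. The \emph{gains} are the positive numbers $k_1,\dots,k_N,p,q$.
For $X_i=Y_i=\mathbb R$ and $p=q=1$, this is exactly the strategy of
\cite[Theorem 2]{YeHu}, where the player gains are written $\delta k_i$. Load limits
are handled by a projection, as in \cite{Liang}, rather than by the multipliers of
\cite[Theorem 3]{YeHu}.

The quantity $\one^T\bk$ is constant and does not affect the other variables, so we
set it to zero. The state is $z=(\bl,\bD,\bk)\in\mathcal X:=X\times\mathbb
R^N\times\one^\perp$, and $\mathcal E$ is the set of rest points. Throughout,
\[
v=\dot\bl,\qquad u=\dot\bD,\qquad w=\dot\bk=qL\bD
\]
are regarded as functions of $z$. Differentiating \eqref{eq:algD} and
\eqref{eq:algk} gives
\begin{equation}\label{eq:vel}
\dot u=-(I+pL)u-Lw+Nv,\qquad \dot w=qLu .
\end{equation}
Therefore $K:=\frac12\|u\|^2+\frac1{2q}\|w\|^2$ satisfies
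\begin{equation}\label{eq:K}
\dot K=-u^T(I+pL)u+Nu^Tv .
\end{equation}

\begin{Lemma}\label{le:basic}
Under Assumption~\ref{as:1},
$\mathcal E=\{(\bl,\bar l\one,NL^\dagger\bl):\bl\text{ is stationary}\}$. If
Assumption~\ref{as:2} also holds, solutions exist for all $t\ge0$ and stay in
$\mathcal X$. If moreover $X$ is compact, they are bounded.
\end{Lemma}
\begin{Proof}
At a rest point $L\bD=0$, so $\bD=d\one$. Summing \eqref{eq:algD} over $i$ gives
$d=\bar l$, and then $L\bk=N\bl-\bar l\one$. Since $\bar l-l_i\in Y_i$, the equations
$f_i=0$ express stationarity. The converse follows by substitution.

Under Assumption~\ref{as:2} the vector field is globally Lipschitz on $\mathcal X$.
Also $f_i\ge0$ at $l_i^{\min}$ and $f_i\le0$ at $l_i^{\max}$. This gives existence and
invariance. Finally, $(\bD,\bk)$ obeys a linear system with input $\bl$. In an
eigenbasis of $L$ its characteristic polynomials are $s+1$ and
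$s^2+(1+p\lambda)s+q\lambda^2$ with $\lambda>0$. They are Hurwitz, so a bounded input
gives a bounded state.
\end{Proof}

\subsection{Local Stability for All Gains}

\begin{Theorem}\label{th:local}
Suppose that Assumption~\ref{as:1} holds. Let $\bl^*$ be an inner stationary profile
with rest point $z^*$, and evaluate $\alpha_i,\beta_i,B$ at $\bl^*$.
\begin{itemize}
\item[(a)] Fix $p>0$. Then $z^*$ is locally exponentially stable for all $k_i,q>0$ if
and only if $\det B\ne0$ and \eqref{G} holds for some $\rho_i\ge0$.
\item[(b)] The point $z^*$ is locally exponentially stable for all gains if and only
if $\det B\ne0$ and \eqref{S} holds. If \eqref{S} fails, then for some gains the
Jacobian at $z^*$ has an eigenvalue with positive real part.
\end{itemize}
\end{Theorem}
\begin{Proof}
Both projections are inactive near $z^*$, so (F2) applies. Let $A$ be the Jacobian on
$\mathbb R^N\times\mathbb R^N\times\one^\perp$. The computation in
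Lemma~\ref{le:basic} shows that $\ker A=\{(\bl,\bar l\one,NL^\dagger\bl):B\bl=0\}$.
Thus $A$ is singular exactly when $B$ is.

Let $s\ne0$ and $s+k_i\alpha_i\ne0$ for all $i$. The eigenvalue equations give
$l_i=-k_i\beta_iD_i/(s+k_i\alpha_i)$ and $\bk=qL\bD/s$. Hence $s$ is an eigenvalue of
$A$ if and only if the matrix
\begin{equation}\label{eq:T}
T(s)=(s+1)I+pL+\frac qsL^2+N\diag\Big\{\frac{k_i\beta_i}{s+k_i\alpha_i}\Big\}
\end{equation}
is singular.

\emph{Sufficiency.} Assume \eqref{G}, and let $s\ne0$ with $\operatorname{Re}s\ge0$.
Then
\[
\operatorname{Re}\Big(\rho_i+\frac{k_i\beta_i}{s+k_i\alpha_i}\Big)
=\operatorname{Re}\frac{\rho_is+k_i(\rho_i\alpha_i+\beta_i)}{s+k_i\alpha_i}
\ge\frac{\rho_i|s|^2}{|s+k_i\alpha_i|^2}.
\]
If $T(s)\bD=0$, it follows that
\[
0=\operatorname{Re}\big(\overline\bD^TT(s)\bD\big)\ge\overline\bD^TM\bD
+N\sum_i\frac{\rho_i|s|^2|D_i|^2}{|s+k_i\alpha_i|^2}.
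\]
Both terms on the right must vanish. Then $\rho_iD_i=0$ for all $i$, so
$\overline\bD^T(I+pL)\bD=0$ and $\bD=0$. Thus $A$ is Hurwitz if $\det B\neq0$.

\emph{Necessity.} Fix $p$, and assume only that for all $k_i,q>0$ no eigenvalue of
$A$ has positive real part. The trace of $A$ is
$-\sum_ik_i\alpha_i-\operatorname{tr}(I+pL)$. Letting one $k_i$ tend to infinity gives
$\alpha_i\ge0$.

Let $J=\{i:\beta_i<0\}$. Take $k_i=1$ for $i\in J$, and let $q$ and the other $k_i$
tend to zero. By continuity, the limit of $A$ has no positive eigenvalue. The
criterion \eqref{eq:T} is valid for this limit, so the symmetric matrix
\[
T_0(s)=(s+1)I+pL-N\diag\Big\{\frac{\beta_i^-}{s+\alpha_i}\Big\}
\]
is nonsingular for every $s>0$. It is positive definite for large $s$, and hence for
every $s>0$. Now let $s\downarrow0$. The diagonal entries force $\alpha_i>0$ for
$i\in J$. The limit gives \eqref{G} with $\rho_i=-\beta_i/\alpha_i$ on $J$ and
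$\rho_i=0$ elsewhere. This proves (a).

These $\rho_i$ do not depend on $p$. If the assumption holds for every $p>0$, then
letting $p\downarrow0$ gives $\rho_i\le1/N$, which is \eqref{S}. This proves (b).
\end{Proof}

\begin{Remark}
The assumptions of \cite[Theorem 2]{YeHu} say that $\alpha_i+\beta_i>(N-1)|\beta_i|$
at $\bl^*$. They imply \eqref{S} and $\det B\ne0$. That theorem therefore holds for
every $\delta>0$.
\end{Remark}

\subsection{A Storage Function for a Single Player}

The global results need a nonlinear substitute for the estimate on $T(s)$. It is
built from two directions along which $f_i$ is monotone.

\begin{Lemma}\label{le:mono}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold. Let $\rho>0$, $\sigma\ge0$ and
$\mu\in[0,1]$ satisfy
\begin{equation}\label{eq:sector}
\alpha_i\ge\mu,\quad\alpha_i+\beta_i\ge\mu,\quad\rho\alpha_i+\beta_i\ge0,\quad
\alpha_i-\sigma\beta_i\ge0\qquad\text{on }Z_i .
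\end{equation}
Then $f_i$ has a globally Lipschitz extension to $\mathbb R^2$ such that
\begin{itemize}
\item[(i)] $f_i$ is nonincreasing along the directions $(\rho,1)$ and $(1,-\sigma)$;
\item[(ii)] $f_i(l+t,D)\le f_i(l,D)-k_i\mu t$ for $t\ge0$;
\item[(iii)] $f_i\le0$ for $l\ge l_i^{\max}$, and $f_i\ge0$ for $l\le l_i^{\min}$.
\end{itemize}
\end{Lemma}
\begin{Proof}
The function $G(l,s)=F_i(l,l+s)$ has partial derivatives $\alpha_i+\beta_i$ and
$\beta_i$. With $c=\sup_{Z_i}(\alpha_i+\beta_i)$, define the Lipschitz function
\[
\hat F(l,D)=G\big(\Pi_{X_i}[l],\Pi_{Y_i}[D-l]\big)+c\,(l-\Pi_{X_i}[l]).
\]
Outside finitely many lines, one of the following holds, with $\alpha_i,\beta_i$
evaluated at the projected point of $Z_i$:
\[
\partial_1\hat F\ge\alpha_i,\ \ \partial_2\hat F=\beta_i;\qquad\text{or}\qquad
\partial_1\hat F\ge\alpha_i+\beta_i,\ \ \partial_2\hat F=0 .
\]
By \eqref{eq:sector}, almost everywhere $\partial_1\hat F\ge\mu$,
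$\rho\,\partial_1\hat F+\partial_2\hat F\ge0$ and
$\partial_1\hat F-\sigma\partial_2\hat F\ge0$. As $\hat F$ is Lipschitz, $-k_i\hat F$
has properties (i) and (ii) everywhere. So do the functions $k_i(l_i^{\min}-l)$ and
$k_i(l_i^{\max}-l)$, and both properties are preserved by maxima and minima. The
required extension is
\[
f_i=k_i\max\big\{l_i^{\min}-l,\ \min\{-\hat F,\ l_i^{\max}-l\}\big\},
\]
with infinite endpoints omitted. Property (iii) is clear from this formula.
\end{Proof}

\begin{Lemma}\label{le:storage}
In the setting of Lemma~\ref{le:mono}, let $\rho\sigma\le1$, and suppose that $X_i$ is
compact or $\mu>0$. Then there is a locally Lipschitz $S_i:\mathbb R^2\to[0,\infty)$
that vanishes exactly where $f_i$ does and has the following property. Along every
$C^1$ curve $(l(t),D(t))$ with $\dot l=f_i(l,D)$, the velocities $v=\dot l$ and
$u=\dot D$ satisfy, almost everywhere,
\begin{equation}\label{eq:diss}
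(1+\rho\sigma)^2\dot S_i\le\rho u^2-(1-\rho\sigma)uv-\sigma v^2
-\min\Big\{\rho(u+\sigma v)^2,\ \frac{(v-\rho u)^2}{\rho}\Big\}.
\end{equation}
If $\mu>0$, then $S_i\asymp f_i^2$.
\end{Lemma}
\begin{Proof}
Drop the index $i$. Let $e_1=(\rho,-\rho\sigma)$, $e_2=(\rho,1)$ and $e=e_1+e_2$. For
$x\in\mathbb R^2$ define
\[
S_+(x)=\int_0^\infty f^+(x+\tau e)\,d\tau,\qquad
S_-(x)=\int_0^\infty f^-(x-\tau e)\,d\tau,\qquad S=S_++S_- .
\]

\emph{Regularity.} Since $e=(1-\rho\sigma)e_2+(\rho(1+\rho\sigma),0)$, properties (i)
and (ii) show that $f$ decreases along $e$ at a rate of at least $k\mu\rho$. If
$\mu>0$, the integrands therefore vanish for large $\tau$, locally uniformly in $x$.
If $X_i$ is compact, the same follows from (iii), because the first entry of $e$ is
positive. Hence $S_\pm$ are finite and locally Lipschitz. As $f$ is continuous and
nonincreasing along $e$, we have $S(x)=0$ exactly when $f(x)=0$. If $\mu>0$ and
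$\Lambda$ is a Lipschitz constant of $\tau\mapsto f(x+\tau e)$, then
$f^2/(2\Lambda)\le S\le f^2/(2k\mu\rho)$.

\emph{Dissipation.} Write $(v,u)=\eta_1e_1+\eta_2e_2$, that is,
\[
\eta_1=\frac{v-\rho u}{\rho(1+\rho\sigma)},\qquad
\eta_2=\frac{u+\sigma v}{1+\rho\sigma}.
\]
The first coordinate gives $f=v=\rho(\eta_1+\eta_2)$. Let $\eta_{\min}$ and
$\eta_{\max}$ be the smaller and the larger of $\eta_1,\eta_2$. By (i), $S_+$ is
nonincreasing and $S_-$ is nondecreasing along both $e_1$ and $e_2$. Thus, as
$h\downarrow0$,
\begin{align*}
S_+(x+h(v,u))&\le S_+(x+h\eta_{\min}e)=S_+(x)-h\eta_{\min}f^+(x)+o(h),\\
S_-(x+h(v,u))&\le S_-(x+h\eta_{\max}e)=S_-(x)+h\eta_{\max}f^-(x)+o(h).
\end{align*}
Since $S$ is locally Lipschitz, this gives $\dot S\le-f\eta$ almost everywhere, where
$\eta=\eta_{\min}$ if $f\ge0$ and $\eta=\eta_{\max}$ otherwise. In both cases
$\eta\in\{\eta_1,\eta_2\}$, so
\[
\dot S\le-\rho(\eta_1+\eta_2)\eta=-\rho\eta_1\eta_2-\rho\eta^2
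\le-\rho\eta_1\eta_2-\rho\min\{\eta_1^2,\eta_2^2\}.
\]
Multiplying by $(1+\rho\sigma)^2$ yields \eqref{eq:diss}.
\end{Proof}

The right side of \eqref{eq:diss} does not contain $k_i$, and its cross term has the
opposite sign to the one in \eqref{eq:K}. This is what removes the time-scale
separation.

\subsection{Global Nash Equilibrium Seeking for All Gains}

\begin{Theorem}\label{th:global}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold and that $X$ is compact.
\begin{itemize}
\item[(a)] If \eqref{S} holds on every $Z_i$, then $\mathcal E$ is globally
asymptotically stable for all gains. Hence $\bl(t)$ approaches the set of Nash
equilibria, and it converges to one of them if they are isolated. For a fixed $p$, the
same is true for all $k_i,q>0$ if \eqref{G} holds on every $Z_i$ with constants
$\rho_i>0$.
\item[(b)] Conversely, let $X$ have nonempty interior and let
$Y_i=\sum_{j\ne i}X_j$. Suppose that, on the given graph, $\mathcal E$ is Lyapunov
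stable for all gains and all costs $C_i+b_il_i$ with $b_i\in\mathbb R$. Then
\eqref{S} holds on every $Z_i$.
\end{itemize}
\end{Theorem}

The terms $b_il_i$ do not change $\alpha_i$ or $\beta_i$, so in the setting of (b) the
two parts form an equivalence. For HVAC systems these terms amount to changing the
users' preferred loads.

\medskip
\begin{Proof}
(a) It suffices to assume \eqref{G} with $\rho_i>0$. By \eqref{eq:convex},
Lemma~\ref{le:storage} applies to player $i$ with $\rho=\rho_i$ and $\sigma=\mu=0$. Put
\[
W=K+N\sum_iS_i(l_i,D_i).
\]
Adding \eqref{eq:K} and \eqref{eq:diss} gives $\dot W\le-\Psi$, where
\[
\Psi=u^TMu+N\sum_i\min\big\{\rho_iu_i^2,\ (v_i-\rho_iu_i)^2/\rho_i\big\}\ge0 .
\]

\emph{Attractivity.} Solutions are bounded by Lemma~\ref{le:basic}. Consider a
solution that lies in an $\omega$-limit set. By (F4), at all times $Mu=0$, and for each
$i$ either $u_i=0$ or $v_i=\rho_iu_i$.

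We claim that $u\equiv0$. This is clear if $M$ is nonsingular. Otherwise, (F1) gives
$u(t)=c(t)\pi$, where $\pi$ has positive entries and $c$ is $C^1$. When $c(t)\ne0$, every
$u_i$ is nonzero, so $v_i=\rho_iu_i$ for all $i$. Then \eqref{eq:vel} becomes
$\dot u=-Mu-Lw=-Lw$, and multiplying by $\one^T$ gives $\dot c=0$. Hence
$c\dot c\equiv0$, and $c$ is constant. Since $\bD$ is bounded, $c=0$.

Now \eqref{eq:vel} shows that $w$ is constant. Since $\bk$ is bounded, $w=0$, and then
\eqref{eq:vel} gives $v=0$. So every $\omega$-limit set lies in $\mathcal E$. Being
connected, it is a single point if the equilibria are isolated.

\emph{Stability.} The set $\mathcal E$ is nonempty by the previous step, and compact by
Lemma~\ref{le:basic}. The function $W$ is continuous, nonnegative, and zero exactly on
$\mathcal E$. For $\varepsilon>0$, it thus has a positive minimum on
$\{z\in\mathcal X:\operatorname{dist}(z,\mathcal E)=\varepsilon\}$. As $W$ does not
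increase, solutions that start close enough to $\mathcal E$ never reach this set.

(b) Suppose that \eqref{S} fails somewhere on some $Z_i$. By continuity it fails at an
inner profile $\bl^*$. Choose $b_j=-F_j(l_j^*,\bar l^*)$ for all $j$, so that $\bl^*$
becomes stationary. By Theorem~\ref{th:local}(b) and (F3), for some gains there is a
nonconstant solution with $z(t)\to z^*$ as $t\to-\infty$. After a time shift, it lies in
$\mathcal X$ for $t\le0$. The point $z(0)$ has positive distance from the closed set
$\mathcal E$, yet it is reached from points arbitrarily close to $z^*$. Hence
$\mathcal E$ is not Lyapunov stable.
\end{Proof}

The next result allows unbounded action intervals.

\begin{Theorem}\label{th:exp}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold and that
\begin{equation}\label{eq:strict}
\inf_{Z_i}\alpha_i>0,\qquad\inf_{Z_i}(\alpha_i+N\beta_i)>0\qquad\text{for all }i .
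\end{equation}
Then the game has a unique Nash equilibrium. Let $z^*$ be its rest point. For every
choice of gains there are $c,\gamma>0$ such that
\[
\|z(t)-z^*\|\le c\,e^{-\gamma t}\|z(0)-z^*\|\qquad
\text{for all }z(0)\in\mathcal X,\ t\ge0 .
\]
For a fixed $p$, the second inequality in \eqref{eq:strict} may be replaced by
\eqref{G} on every $Z_i$, with constants $\rho_i>0$ and $M\succ0$.
\end{Theorem}
\begin{Proof}
Since $\alpha_i$ is bounded, \eqref{eq:strict} gives \eqref{G} with
$\rho_i=(1-\epsilon_0)/N$ for a small $\epsilon_0>0$, and then $M\succeq\epsilon_0I$. So
it suffices to prove the last statement. There $\sum_i\rho_i<1$.

By \eqref{eq:convex}, the first two inequalities of \eqref{eq:sector} hold with some
$\mu\in(0,1]$. Choose $\sigma>0$ so small that $\alpha_i\ge\sigma\beta_i$ on $Z_i$,
$\rho_i\sigma<1$, and
\[
M_\sigma=I+pL-N\diag\{\rho_i/(1-\rho_i\sigma)\}\succ0 .
\]
Apply Lemma~\ref{le:storage} and put
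$S=N\sum_i(1+\rho_i\sigma)^2(1-\rho_i\sigma)^{-1}S_i$. Then $S\asymp\|v\|^2$ and
\begin{equation}\label{eq:Ssum}
\dot S\le N\sum_i\frac{\rho_iu_i^2}{1-\rho_i\sigma}-Nu^Tv-N\sigma\|v\|^2 .
\end{equation}
Together with \eqref{eq:K}, this gives
$\dot K+\dot S\le-u^TM_\sigma u-N\sigma\|v\|^2$.

Next, $w\perp\one$, so \eqref{eq:vel} and Young's inequality give
\begin{align*}
\frac d{dt}u^TLw&=-\|Lw\|^2+\big(Nv-(I+pL)u\big)^TLw+q\|Lu\|^2\\
&\le-\tfrac12\lambda_2^2\|w\|^2+c_1\big(\|u\|^2+\|v\|^2\big)
\end{align*}
for a constant $c_1$. For small $\epsilon>0$, the function $W=K+S+\epsilon u^TLw$
therefore satisfies $W\asymp\|\dot z\|^2$ and $\dot W\le-2\gamma W$ with some $\gamma>0$.
Hence $\|\dot z(t)\|\lesssim e^{-\gamma t}\|\dot z(0)\|$. It follows that $z(t)$ converges
to a rest point $z^*$, and
\[
\|z(t)-z^*\|\le\int_t^\infty\|\dot z\|\lesssim e^{-\gamma t}\|\dot z(0)\|
\lesssim e^{-\gamma t}\|z(0)-z^*\| .
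\]
The last step uses the Lipschitz continuity of the vector field.

It remains to prove uniqueness. By Lemma~\ref{le:mono}(ii), $f_i(\cdot,d)$ has exactly
one zero $r_i(d)$. For $t\ge0$, Lemma~\ref{le:mono}(i) gives
$f_i(r_i(d)+\rho_it,d+t)\le0$, so
\begin{equation}\label{eq:r}
r_i(d+t)\le r_i(d)+\rho_it .
\end{equation}
A rest point with aggregate $d$ has $l_i=r_i(d)$ and $d=\sum_ir_i(d)$. If another one has
aggregate $d+t$ with $t\ge0$, then $t\le t\sum_i\rho_i$. Hence $t=0$, and the two rest
points coincide.
\end{Proof}

This proof is also valid for $p=0$, which is the estimator of \cite{Shakarami}. The
same storage function applies to the first-order tracker of \cite{Liang}. For scalar
games on undirected graphs that satisfy \eqref{eq:strict}, it removes both the gain
conditions and the strong monotonicity assumed there.

\begin{Corollary}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} and \eqref{eq:strict} hold. Replace
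\eqref{eq:algD} and \eqref{eq:algk} by $\bD=N\bl+\zeta$ and $\dot\zeta=-qL\bD$, with
$\one^T\zeta(0)=0$. Then, for all $k_i,q>0$ and all $\bl(0)\in X$, the profile $\bl(t)$
converges exponentially to the Nash equilibrium.
\end{Corollary}
\begin{Proof}
Take $\rho_i=\rho=(1-\epsilon_0)/N$ and $S$ as above, with $\sigma$ so small that
$N\rho<1-\rho\sigma$. Let $W=S+\frac q2\bD^TL\bD$, so that
$W\asymp\|v\|^2+\|\dot\zeta\|^2$. Since $u=Nv+\dot\zeta$, inequality \eqref{eq:Ssum} gives
\[
\dot W\le-\Big(1-\frac{N\rho}{1-\rho\sigma}\Big)\|u\|^2-N\sigma\|v\|^2\le-2\gamma W
\]
for some $\gamma>0$. So $(\bl,\zeta)$ converges exponentially to a rest point. There
$L\bD=0$ and $\one^T\bD=N\bar l$. Hence $\bD=\bar l\one$, and $\bl$ is stationary.
\end{Proof}

\subsection{Global Nash Equilibrium Seeking with Multiple Equilibria}

We now drop the inequality $\alpha_i+N\beta_i\ge0$. By Theorem~\ref{th:local}, stability
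can then depend on the gains. The next result shows that large gains give global
convergence, in contrast to the slow players of \cite{YeHu}.

The proof uses the backward replies $r_i$, a classical device for aggregate games
\cite{Novshek}. It adds correction terms to an augmented Lagrangian, as is done in
distributed nonconvex optimization \cite{Hong}, and it ends with a finite-length
argument of \L ojasiewicz type. Lemma~\ref{le:storage} controls the lag of the players.

\begin{Theorem}\label{th:multi}
Suppose that Assumptions~\ref{as:1} and \ref{as:2} hold and that $X$ is compact. Let
$\mu\in(0,1]$ and $\rho>0$ satisfy
\[
\alpha_i\ge\mu,\qquad\alpha_i+\beta_i\ge\mu,\qquad|\beta_i|\le\rho\alpha_i
\qquad\text{on every }Z_i .
\]
Put $m=\mu\min_ik_i$, and suppose that
\begin{equation}\label{eq:gain}
\frac{N\rho}{m}+N^2\rho^2\Big(\frac1{q\lambda_2^2}+\frac2{(1+p\lambda_2)^2}\Big)<1 .
\end{equation}
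Then every solution of \eqref{eq:alg} converges to a single rest point, whose profile is
a Nash equilibrium. The equilibria need not be unique or isolated. If the limit is inner
and nondegenerate, the solution converges exponentially.
\end{Theorem}
\begin{Proof}
Lemmas~\ref{le:mono} and \ref{le:storage} apply with $\sigma=1/\rho$. Let $r_i(d)$ be the
zero of $f_i(\cdot,d)$, and write $r(\bD)=(r_i(D_i))_i$. The argument for \eqref{eq:r},
applied to the directions $(\rho,1)$ and $(\rho,-1)$, shows that $r_i$ is
$\rho$-Lipschitz. With $S=4\rho\sum_iS_i$, the two lemmas give
\begin{equation}\label{eq:lag}
\|\bl-r(\bD)\|\le\|v\|/m,\qquad S\asymp\|v\|^2,\qquad\dot S\le\rho^2\|u\|^2-\|v\|^2 .
\end{equation}

\emph{Lyapunov analysis.} Define
\[
H=\tfrac12\bD^T(I+pL)\bD+\bD^TL\bk-N\sum_i\int_0^{D_i}r_i(s)\,ds .
\]
Then $\nabla_{\bD}H=-u+N(\bl-r(\bD))$ and $\nabla_{\bk}H=L\bD$. By \eqref{eq:lag},
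\begin{equation}\label{eq:H}
\dot H\le-\|u\|^2+\frac N{2m}\Big(\rho\|u\|^2+\frac{\|v\|^2}\rho\Big)+q\|L\bD\|^2 .
\end{equation}

To absorb the last term, let $d=\one^T\bD/N$, $y=\bD-d\one$ and $\chi=1+p\lambda_2$.
Projecting \eqref{eq:vel} onto $\one^\perp$ gives
$\ddot y+(I+pL)\dot y+qL^2y=Nv_\perp$, where $v_\perp$ is the projection of $v$. Put
\[
Q=y^T\dot y+\tfrac12y^T(I+pL)y+\frac1\chi\big(\|\dot y\|^2+q\|Ly\|^2\big),\qquad
g=N^2\Big(\frac1{q\lambda_2^2}+\frac2{\chi^2}\Big).
\]
We have $\dot y^T(I+pL)\dot y\ge\chi\|\dot y\|^2$ and $\lambda_2\|y\|\le\|Ly\|$. Hence
\begin{align}
\dot Q&=\|\dot y\|^2-q\|Ly\|^2+Ny^Tv
  +\frac2\chi\big(N\dot y^Tv-\dot y^T(I+pL)\dot y\big)\nonumber\\
&\le-\|\dot y\|^2+\frac{2N}\chi\|\dot y\|\|v\|-q\|Ly\|^2+\frac N{\lambda_2}\|Ly\|\|v\|
\le-\frac q2\|L\bD\|^2+\frac g2\|v\|^2 .\label{eq:Q}
\end{align}

Condition \eqref{eq:gain} reads $N\rho/m+g\rho^2<1$. We can thus choose $\theta>2$ and
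$\vartheta>0$ with
\[
\frac{N\rho}{2m}+\frac{\theta g\rho^2}2<\vartheta\rho^2<1-\frac{N\rho}{2m}.
\]
By \eqref{eq:lag}--\eqref{eq:Q}, the function $W=H+\theta Q+\vartheta S$ satisfies
\begin{align*}
\dot W\le{}&-\Big(1-\frac{N\rho}{2m}-\vartheta\rho^2\Big)\|u\|^2
-\Big(\vartheta-\frac N{2m\rho}-\frac{\theta g}2\Big)\|v\|^2
-\Big(\frac\theta2-1\Big)\frac{\|w\|^2}q\\
\le{}&-c_0\|\dot z\|^2
\end{align*}
for some $c_0>0$. By Lemma~\ref{le:basic} and (F4), the $\omega$-limit set $\Omega$ of a
solution consists of rest points. Their profiles are Nash equilibria, because
$\alpha_i+\beta_i>0$. Moreover, $W$ decreases to its constant value $W_\infty$ on $\Omega$.

\emph{Error bounds.} For $d\in\mathbb R$, let
$z^e(d)=(r(d\one),d\one,NL^\dagger r(d\one))$. This map is Lipschitz, and a rest point
with aggregate $d$ equals $z^e(d)$. Let $h(d)=\sum_ir_i(d)-d$. At any state, with $d$ and
$y$ as above,
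\begin{gather*}
\|y\|\le\|w\|/(q\lambda_2),\qquad\|\bl-r(d\one)\|\le\|v\|/m+\rho\|y\|,\qquad
\dot d=\bar l-d,\\
\bk-NL^\dagger r(d\one)=L^\dagger\big(N(\bl-r(d\one))-u-(I+pL)y\big).
\end{gather*}
Therefore
\begin{equation}\label{eq:eb}
\|z-z^e(d)\|+|h(d)|\lesssim\|\dot z\| .
\end{equation}
The gradient of $H$ is Lipschitz and vanishes at rest points, and
$|Q|+S\lesssim\|\dot z\|^2$. It follows that
\begin{equation}\label{eq:loj}
W-W_\infty\lesssim\operatorname{dist}(z,\Omega)^2+\|\dot z\|^2 .
\end{equation}

\emph{Convergence to one point.} If $W=W_\infty$ at some time, the solution is constant
from then on. Otherwise $\phi=(W-W_\infty)^{1/2}$ is positive and locally Lipschitz in
$t$, with $-\dot\phi\ge c_0\|\dot z\|^2/(2\phi)$ almost everywhere.

The limit points of $d(t)$ form a compact interval $\mathcal I$, and
$\Omega=z^e(\mathcal I)$. Whenever $d(t)\in\mathcal I$, \eqref{eq:eb} and \eqref{eq:loj}
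give $\phi\lesssim\|\dot z\|$, and hence $\|\dot z\|\lesssim-\dot\phi$. As $\phi$ never
increases,
\[
\int_{\{t:\,d(t)\in\mathcal I\}}|\dot d|\,dt\lesssim\phi(0)<\infty .
\]
If $\mathcal I$ had positive length, $d(t)$ would cross its middle third infinitely often,
which contradicts this bound. So $\mathcal I=\{d^*\}$, and $z(t)\to z^*=z^e(d^*)$.

\emph{Rate.} Let the limit be inner and nondegenerate. By the implicit function theorem,
$r_i$ is $C^1$ near $d^*$ with $r_i'=-\beta_i/\alpha_i$. Thus
\[
h(d^*)=0,\qquad h'(d^*)=-1-\sum_i\frac{\beta_i}{\alpha_i}
=-\frac{\det B}{\prod_i\alpha_i}\ne0 .
\]
For large $t$ we get $|d-d^*|\lesssim|h(d)|$, so \eqref{eq:eb} gives
$\|z-z^*\|\lesssim\|\dot z\|$. As before, $\phi\lesssim\|\dot z\|\lesssim-\dot\phi$. Hence
$\phi$ decays exponentially, and
$\|z(t)-z^*\|\le\int_t^\infty\|\dot z\|\lesssim\phi(t)$.
\end{Proof}

\begin{Remark}
A suitable $\rho$ always exists by Assumption~\ref{as:2}, and \eqref{eq:gain} holds for
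all sufficiently large gains. Every connected unweighted graph has
$\lambda_2\ge2-2\cos(\pi/N)\ge4/N^2$ \cite{Fiedler}. So the gains can be chosen from $N$,
$\mu$ and $\rho$ alone.
\end{Remark}

\section{Energy Consumption Game among HVAC Systems}\label{sec:hvac}

\subsection{Nash Equilibrium Seeking under Convex Prices}
The HVAC model of \cite{Ma,YeHu} has $V_i(l_i)=\nu_i\xi_i^2(l_i-\hat l_i)^2$ with
$\nu_i\xi_i^2>0$.

\begin{Corollary}\label{co:hvac}
Suppose that Assumption~\ref{as:1} holds for the costs \eqref{eq:cost}.
\begin{itemize}
\item[(a)] Let $X_i,Y_i\subset[0,\infty)$ be compact. Let each $V_i$ be $C^2$ and convex,
and let $P$ be $C^2$, convex and nondecreasing on $[0,\infty)$. Then $\mathcal E$ is
globally asymptotically stable for all gains. If $V_i''+P'>0$ on every $Z_i$, as it is
for HVAC systems, then the Nash equilibrium is unique and its rest point is globally
exponentially stable for all gains.
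\item[(b)] For HVAC systems with $P(\bar l)=a\bar l+p_0$, the last conclusion holds for
every $a\ge0$, for arbitrary closed intervals $X_i$, and with $Y_i=\mathbb R$.
\end{itemize}
\end{Corollary}
\begin{Proof}
In (a), $\alpha_i=V_i''+P'\ge0$ and $\beta_i=P'+l_iP''\ge0$ on the compact set $Z_i$. In
(b), $\alpha_i=2\nu_i\xi_i^2+a>0$ and $\beta_i=a\ge0$ are constant. Apply
Theorems~\ref{th:global} and \ref{th:exp}.
\end{Proof}

\begin{Remark}
Compared with \cite[Theorems 3 and 4]{YeHu}, part (b) needs neither small gains nor the
bound $a<\min_i2\nu_i\xi_i^2/(N-3)$, and the projected strategy converges exactly when
load limits are active. The linear-price game is strongly monotone, however, and it is
also a case study of \cite{Shakarami}. The main new content is part (a).
\end{Remark}

\subsection{Stubborn Players}
A stubborn player takes part in the estimator but keeps a constant load $l_i^s$
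\cite{YeHu}. This is the case $X_i=\{l_i^s\}$. Its cost does not affect \eqref{eq:alg}, so
the cost may be replaced by $l_i^2/2$, for which $\alpha_i=1$ and $\beta_i=0$.
Theorems~\ref{th:global}(a), \ref{th:exp} and \ref{th:multi} therefore hold with any
number of stubborn players, and the conditions on the costs are needed only for the
other players. The equilibria are those of the game among these other players.

\section{Numerical Examples}\label{sec:ex}

The following examples can be checked by hand, and no simulation is involved.

\subsection{A Convex Price without Monotonicity}
Let $P(\bar l)=e^{\bar l}$, let the $V_i$ be affine, and let $X_i=[0,9]$ and
$Y_i=[0,9(N-1)]$. By Corollary~\ref{co:hvac}, the convergence is global and exponential
for all gains.

No positive weights $\omega_i$ make the pseudo-gradient monotone. Indeed, scale and
relabel so that $\omega_1=1\ge\omega_2=t$. At $l_1=9$ and $l_2=0$, the leading $2\times2$
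block of $\diag\{\omega_i\}B$ is
\[
e^{\bar l}\begin{bmatrix}11&10\\t&2t\end{bmatrix}.
\]
Its symmetric part is indefinite, because $22t-(10+t)^2/4<22-25<0$. So results that
assume a monotone pseudo-gradient, with or without weights, do not apply.

\subsection{A Strongly Monotone Game That Needs Tuning}
The cost
\begin{equation}\label{eq:quad}
C_i=\tfrac12(1-\beta_i)l_i^2+\beta_il_i\bar l
\end{equation}
has $F_i=l_i+\beta_i\bar l$. Take two adjacent players with $X_i=Y_i=\mathbb R$ and
$\beta=(-0.6,0)$. Then $B+B^T\succ0$, but \eqref{S} fails. The smallest admissible
constants in \eqref{G} are $\rho_1=0.6$ and $\rho_2=0$, and they give $\det M=0.8p-0.2$.
By Theorem~\ref{th:local}(a), the equilibrium is exponentially stable for all $k_1,k_2,q$
exactly when $p\ge1/4$. Strong monotonicity therefore cannot replace \eqref{S}.

\subsection{Slow Players Fail and Fast Players Succeed}
Use \eqref{eq:quad} on the triangle graph, with $\beta=(-0.6,-0.6,0.6)$, $X_i=[-1,1]$,
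$Y_i=\mathbb R$ and $p=q=1$. An equilibrium aggregate satisfies
$d=\Pi_{[-1,1]}[0.6d]$, so $\bl=0$ is the only Nash equilibrium.

Let $(k_1,k_2,k_3)=\delta(1,1,\epsilon)$. The leading $2\times2$ block of $B$ has the
eigenvalue $-0.2$. For small $\epsilon>0$, the reduced matrix $-\diag\{1,1,\epsilon\}B$
thus has a positive eigenvalue $\lambda$. As $\delta\to0$, the Jacobian of \eqref{eq:alg}
has an eigenvalue $\delta(\lambda+o(1))$ \cite[Ch.~2]{Kokotovic}. So the equilibrium is
unstable for all small $\delta$.

On the other hand, Theorem~\ref{th:multi} applies with $\mu=0.4$, $\rho=0.6$ and
$\lambda_2=3$. The left side of \eqref{eq:gain} is $4.5/\min_ik_i+0.765$. Hence every
solution converges exponentially once $\min_ik_i\ge20$.

\subsection{A Smoothed Block Tariff with Multiple Equilibria}
Consider five HVAC users on a ring, with $V_i=(l_i-55)^2$, $X_i=[40,60]$,
$Y_i=\mathbb R$ and the increasing price $P(\bar l)=5.5+0.02(\bar l+\sin\bar l)$. Here
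$\alpha_i\ge2$, $\alpha_i+\beta_i\ge0.8$ and $|\beta_i|\le1.24$.

At $l=n\pi/5$ we have $F_i(l,5l)=(2.12+0.02(-1)^n)\,l-104.5$. For $n=77,78,79,80$ this is
approximately $-2.90$, $0.38$, $-0.26$ and $3.07$. So the game has at least three Nash
equilibria.

Take $\mu=0.8$ and $\rho=0.62$, and note that $\lambda_2>1.38$. For $k_i=12$, $p=5$ and
$q=16$, the left side of \eqref{eq:gain} is below $0.95$. Thus every solution converges to
a Nash equilibrium.

\section{Conclusions and Future Work}\label{sec:con}

For aggregate games with scalar actions on a fixed undirected graph, condition \eqref{S}
determines when consensus based gradient play is stable for all gains, in the sense of
Theorems~\ref{th:local} and \ref{th:global}. Each user can check it from its own cost,
and it holds for convex nondecreasing prices with convex curtailment costs and
nonnegative loads. Under the assumptions of Theorem~\ref{th:multi}, large gains give
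global convergence also when there are multiple isolated equilibria.

The following questions remain open.
\begin{enumerate}
\item If \eqref{S} holds without a margin and the equilibria are not isolated,
Theorem~\ref{th:global} gives convergence only to the equilibrium set. Does every
solution converge to a point?
\item The threshold \eqref{eq:gain} is only shown to be sufficient. What is the best one?
\item Lemma~\ref{le:storage} uses scalar actions, and \eqref{eq:K} uses a symmetric
Laplacian. What replaces \eqref{S} for multi-period loads or directed graphs?
\end{enumerate}

\end{document}
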